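# BLIND SOURCE EXTRACTION IN GAUSSIAN NOISE WITHOUT SEPARATING THE REMAINING SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the extraction of individual sources from a real linear mixture in Gaussian noise of unknown covariance, when the other sources may be impossible to separate. A source is called $\gamma$-extractable if some unknown filter cancels the other non-Gaussian signals and leaves an output whose normalized kurtosis is at least $\gamma$ in modulus. For $M$ sensors and $n$ i.i.d. observations with exponential tails, we give a polynomial-time algorithm that returns at most $2M$ vectors. With probability $0.99$, the mixing vector of every $\gamma$-extractable source appears among them exactly once, with error $\sqrt{M/n}$ up to factors polynomial in $\log n$, $1/\gamma$ and the tail constant. If all the sources are independent and have uniformly exponential tails, $M^2$ samples suffice up to such factors, whatever the number, conditioning or closeness to Gaussianity of the remaining ones. If the remaining sources are dependent, a polynomial sample size suffices. We also show that, without a lower bound on $\gamma$, the error for a dominant source among $N$ can be as large as $n^{-1/(4N-2)}$.

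## 1. INTRODUCTION

Blind Source Extraction (BSE) aims at a few interesting components of a mixture and leaves the rest unresolved [2, 3]. Cruces, Cichocki and Castedo [1] set three goals for it in Gaussian noise. The wanted columns of the mixing matrix should be estimated with no knowledge of the others, the estimates should be unbiased, and the outputs should contain as little noise and interference as possible.

The first two goals are in conflict. Under noise, whitening does not make the columns orthogonal, and the known remedies involve all the sources. The polynomial bounds of [4, 5, 6] depend on the non-Gaussianity of every source and on a condition number of the whole mixture. The iteration studied in [7, 8] inverts a matrix that degenerates when one source becomes nearly Gaussian. Thus two almost parallel interferers, or a single very weak one, are enough to void these guarantees for a strong source located elsewhere. Unstructured backgrounds have been considered for noiseless mixtures [10]. The sharp finite-sample theory of Auddy and Yuan [9] is also noiseless, and requires the kurtoses of the sources to be bounded away from zero.

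Here we prove that the three goals are compatible. For independent sources with exponential tails, they are met with the error and sample size of [9], up to logarithms. To our knowledge, this is the first guarantee in unknown Gaussian noise that reaches this error with no separability condition on the remaining sources.

We observe $n$ independent copies of a zero-mean vector $x\in\mathbb R^M$ with nonsingular covariance $R$. A *source* with mixing vector $a$ is a decomposition

$$x=a\,s+r+g, \tag{1}$$

where $s$, $r$ and $g$ are independent with zero mean, and $g$ is Gaussian with any covariance. The vector $r$ collects the remaining signals. For $0<\gamma\le1$, the source is **$\gamma$-extractable** if there is a filter $b$ such that

$$b^Tr=0\ \text{ a.s.},\qquad b^TRb=1,\qquad |\mathrm{Cum}_4(b^Tx)|\ge\gamma . \tag{2}$$

In the model $x=As+g$ of [1], where $A$ has full column rank, every source of nonzero kurtosis satisfies (2) for some $\gamma$. That value is unaffected by how well the other sources can be distinguished from each other. We assume exponential tails: for some $K\ge1$,

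$$\big(E|f^Tx|^p\big)^{1/p}\le Kp\,(f^TRf)^{1/2}\qquad\text{for all } f\in\mathbb R^M,\ p\ge2. \tag{3}$$

The notation is as follows. The letters $C,c$ denote positive absolute constants. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The sine of the angle between two lines is $d(u,v)$, which is a metric. Let $\mathbb S$ be the space of symmetric $M\times M$ matrices, and let $(G_j)$ be any orthonormal basis of it. For a linear map $L:\mathbb S\to\mathbb S$ put

$$\|L\|_{22}=\max_{\|G\|_F=1}\|L(G)\|_F,\qquad \|L\|_{13}^2=\Big\|\sum_jL(G_j)^2\Big\|=\max_{|u|=1}\sum_j|L(G_j)u|^2 .$$

The second norm does not depend on the basis, and $\|L(G)\|\le\|L\|_{13}\|G\|_F$. We write $L^S(G)=S\,L(S^TGS)\,S^T$. Passing from $L$ to $L^S$ multiplies each norm by at most $\|S\|^4$.

The *cumulant map* of a vector $z$ is $T(G)_{ij}=\sum_{kl}\mathrm{Cum}(z_i,z_j,z_k,z_l)G_{kl}$, and that of $Sz$ is $T^S$. Let $\Lambda\ge1$ bound both norms of the cumulant map of $R^{-1/2}x$. Two cases are of interest.

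* **Independent sources.** Here $R^{-1/2}x=Vs+g'$ with unit-variance sources and $\|V\|\le1$. The Gram matrices of the tensor powers of the columns of $V$ are Hadamard powers of $V^TV$, so they have norm at most one. Hence $\Lambda=\max(1,\max_i|\mathrm{Cum}_4(s_i)|)$ is admissible. If each $s_i$ satisfies (3) with constant $K_0$, Bernstein's inequality gives $K\le CK_0$. Neither bound involves the number of sources or the mixing matrix.
* **Arbitrary $r$.** By (3), fourth cumulants of unit-variance projections are at most $CK^4$ in modulus. Hence $\Lambda=CK^4M$ is always admissible.

Section 2 describes the structure that survives the noise and estimates the cumulant map. Section 3 develops the algorithm and proves the main result, Theorem 1. Section 4 shows what is lost without a lower bound on $\gamma$, and Section 5 concludes.

## 2. CUMULANT-BASED EXTRACTION IN GAUSSIAN NOISE

For one output, the recursion of [1] moves its estimate $\hat a$ towards a multiple of $\sum_i\kappa_i(a_i^TR^{-1}\hat a)^3a_i$, where the $\kappa_i\ne0$ are the source cumulants. The true column $a_1$ is a fixed direction only if $a_i^TR^{-1}a_1=0$ for all $i\neq1$. For white noise of power $\sigma^2>0$,

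$$A^TR^{-1}A=I-(I+A^TA/\sigma^2)^{-1},$$

so this happens only when $a_1$ is orthogonal to the other columns. The recursion is therefore biased in general, as FastICA is under noise (see [11, 7]).

We rely on a property that does not involve orthogonality. Let $a,w$ be unit vectors with *margin* $\rho=a^Tw>0$. We say that $L$ **isolates** $(\kappa,a,w)$ if

$$L(G)=\kappa\,(a^TGa)\,aa^T+B(G),\qquad B(G)w=0\ \ \forall G,\qquad B(ww^T)=0. \tag{4}$$

In that case

$$L(G)w=\kappa\rho\,(a^TGa)\,a,\qquad L(ww^T)=\kappa\rho^2aa^T. \tag{5}$$

For invertible $S$, the map $L^S$ isolates $(\kappa|Sa|^4,\ Sa/|Sa|,\ S^{-T}w/|S^{-T}w|)$. The new value of $|\kappa|\rho^2$ is at least $\sigma_{\min}(S)^4$ times the old one.

Let $z=Wx$ have covariance $\frac12I\preceq R_z\preceq2I$, and let $T$ be its cumulant map. Both norms of $T$ are at most $4\Lambda$. By additivity of cumulants, each $\gamma$-extractable source gives a triple isolated by $T$. Its $a$ and $w$ are the mixing vector and the filter of (2), expressed in the new coordinates and normalized.

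By (2), $|\kappa|\rho^4\ge\gamma/4$. Also $|\kappa|\rho=|a^TT(aa^T)w|\le CK^4$, so $\rho^3\ge\gamma/(CK^4)$. Therefore

$$|\kappa|\rho^2\ge h,\qquad\rho^2\ge h,\qquad\text{where } h=\gamma/(C_1K^4)\le\tfrac12 . \tag{6}$$

If two such triples have nonparallel $a$ and $a'$, then (5) applied to $T(w'w'^T)w$ gives $w^Ta'=0$. The extractable directions are thus linearly independent, and there are at most $M$ of them.

To estimate $T$, take $m=\lfloor n/5\rfloor$ independent pairs $(z_t,z_t')$ and set

$$X_t=z_tz_t^T-z_t'z_t'^T,\qquad Y_t=z_tz_t'^T+z_t'z_t^T,$$

$$\hat T(G)=\frac1{2m}\sum_t\big(\langle X_t,G\rangle X_t-\langle Y_t,G\rangle Y_t\big). \tag{7}$$

We have $E\langle Y,G\rangle^2=4\,\mathrm{tr}[(R_zG)^2]$ and $E\langle X,G\rangle^2=2\langle T(G),G\rangle+4\,\mathrm{tr}[(R_zG)^2]$. Hence $E\hat T=T$, and both second moments are at most $C\Lambda\|G\|_F^2$.

Put $\ell=2K\log n$, and write $\alpha\lesssim\beta$ for $\alpha\le\ell^C\beta$. With $D=C\ell^2$ for a large enough $C$, define the convex set

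$$\mathcal G=\{G\in\mathbb S:\ \|G\|_*\le1,\ \ |\langle X_t,G\rangle|\le D,\ \ |\langle Y_t,G\rangle|\le D\ \ \forall t\}.$$

**Lemma 1** *Let $n\ge\max(5,M^2)$, and let $\Pi$ be a fixed orthogonal projector of rank $k$ on $\mathbb S$. Then*

$$E\|\hat T-T\|_{22}\lesssim\sqrt{\Lambda M^2/n}, \tag{8}$$

$$E\|(\hat T-T)\Pi\|_{13}\lesssim\sqrt{\Lambda kM/n}+M^2/n, \tag{9}$$

$$E\sup_{G\in\mathcal G}\|\hat T(G)-T(G)\|\lesssim\sqrt{M/n}. \tag{10}$$

*For a fixed unit vector $w$, we have $ww^T\in\mathcal G$ with probability at least $1-n^{-19}$.*

**Proof:** We use the following inequality [18]. For i.i.d. $d_1\times d_2$ matrices $F_t$, put $v=\max(\|EFF^T\|,\|EF^TF\|)$. Then

$$E\Big\|\frac1m\sum_tF_t-EF\Big\|\le C\log(d_1+d_2)\Big(\sqrt{\frac vm}+\frac{(E\max_t\|F_t\|^2)^{1/2}}m\Big). \tag{11}$$

Let $U$ stand for $X$ or $Y$, and put $Z=zz^T+z'z'^T$ and $\nu=\mathrm{tr}\,Z$. Since $U=[z\ z']\,O\,[z\ z']^T$ with $O$ orthogonal, we have $U^2\preceq\nu Z$ and $\|U\|_F\le\nu$.

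Let $\xi$ be any of $\nu/M$, $\langle Z,G\rangle$ or $\langle U,G\rangle$, with $\|G\|_*\le1$. Diagonalizing $G$ and using (3) gives $(E|\xi|^p)^{1/p}\le CK^2p^2$. The choice $p=20\log n$ yields

$$P(|\xi|>D)\le n^{-20},\qquad E\max_t|\xi_t|^4\lesssim1 .$$

This proves the last assertion. By the Cauchy–Schwarz inequality, it also allows us to replace such factors $\xi$ by $D$ in the variances below, at an additive cost $\lesssim M^4n^{-10}$.

For (8), take $F=U\otimes U$ acting on $\mathbb S$. Then $\|F\|\le\nu^2$ and $v\le\max_{\|G\|_F=1}E\,\nu^2\langle U,G\rangle^2\lesssim M^2\Lambda$.

For (9), let $G_1,\dots,G_k$ be an orthonormal basis of the range of $\Pi$, and put $f_j=\langle U,G_j\rangle$. Take the block row $F=[f_1U,\dots,f_kU]$, so that $\|F\|\le\nu^2$. For a unit vector $y$ and an $M\times k$ matrix $\Theta$ with $\|\Theta\|_F=1$,

$$|F^Ty|^2\le|f|^2\nu\langle Z,yy^T\rangle,\qquad|F\,\mathrm{vec}\,\Theta|^2=|U\Theta f|^2\le|f|^2\nu\langle Z,\Theta\Theta^T\rangle .$$

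Since $E|f|^2\le C\Lambda k$, we obtain $v\lesssim M\Lambda k$.

For (10), write $\hat E$ for the sample mean. We must bound $(\hat E-E)[\xi\xi']$, where $\xi=\langle U,G\rangle$, $\xi'=\langle U,G'\rangle$, $G\in\mathcal G$ and $\|G'\|_*\le1$. Let a bar denote clipping to $[-D,D]$. On the sample $\xi=\bar\xi$, so

$$|(\hat E-E)\xi\xi'|\le|(\hat E-E)\bar\xi\bar\xi'|+D\,\big|(\hat E-E)|\xi'-\bar\xi'|\big|+\ell^Cn^{-10}.$$

Take suprema of the right side over the whole nuclear ball, and symmetrize with random signs $\epsilon_t$. By the contraction principle [20, Theorem 4.12], composition with a $\theta$-Lipschitz function vanishing at zero multiplies a Rademacher average by at most $2\theta$. We apply it to the clipping, to $|\xi'-\bar\xi'|$, and to the squares in $4\bar\xi\bar\xi'=(\bar\xi+\bar\xi')^2-(\bar\xi-\bar\xi')^2$. Both expected suprema are then at most $CD\,E\|m^{-1}\sum_t\epsilon_tU_t\|$. This is $\lesssim\sqrt{M/n}$ by (11), because $\|EU^2\|\lesssim M$. □

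## 3. BLIND SOURCE EXTRACTION: LEAVING THE REMAINING SOURCES UNRESOLVED

The algorithm first finds coordinates in which every extractable source has margin close to one. It locates the sources roughly in those coordinates, and then removes the bias by convex programming.

### 3.1. Reduction of the Estimation Noise

For $\Pi=I$, bound (9) requires about $M^3$ samples. We therefore project onto the significant eigenmatrices of an independent estimate. A related projection is used in [9].

**Lemma 2** *Let $\hat T_1$ be self-adjoint with $\|\hat T_1-T\|_{22}\le\delta$, and let $\Pi$ project onto its eigenspaces with eigenvalues of modulus above $2\delta$. Then $\mathrm{rank}\,\Pi\le16M\Lambda^2/\delta^2$. Every triple that is isolated by $T$ and satisfies (6) is also isolated by some $L$ with $\|L-T\Pi\|_{13}\le9\delta/h$.*

**Proof:** On the range of $\Pi$ we have $\|T(G)\|_F\ge\delta\|G\|_F$. Since $\sum_j\|T(G_j)\|_F^2\le M\|T\|_{13}^2$, the rank bound follows.

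Put $\Pi'=I-\Pi$. Then $\|\Pi'T\|_{22}=\|T\Pi'\|_{22}\le3\delta$. By (5), $|\kappa|\,\|\Pi'(aa^T)\|_F\le3\delta/h$. With $B$ as in (4), it follows that $\|B\Pi'\|_{22}\le6\delta/h$. Hence the matrix $B_0=B(\Pi(ww^T))=-B(\Pi'(ww^T))$ has norm at most $6\delta/h$. The map

$$L(G)=\kappa(a^TGa)aa^T+B(\Pi G)-(w^TGw)B_0$$

satisfies (4), and

$$(L-T\Pi)(G)=\kappa\langle\Pi'(aa^T),G\rangle aa^T-\langle ww^T,G\rangle B_0 .$$

These two terms have $\|\cdot\|_{13}$ norms at most $3\delta/h$ and $6\delta/h$. □

### 3.2. Prewhitening with Cumulants

Given a map $\hat L$ and $h\in(0,1]$, put $c_0=10^{-6}$ and $\lambda=c_0h^3$. Starting from $P_0=I/\lambda$, iterate

$$P_{i+1}=\big(\lambda I+\Psi(P_i)\big)^{-1},\qquad\Psi(P)=\sum_j\hat L(G_j)\,P\,\hat L(G_j). \tag{12}$$

Stop at the first odd $i$ with $P_{i+1}\preceq(1+\lambda)P_i$. Return $S=P_i^{1/2}$ and the map $F(G)=S\hat L(G)S$.

The fixed-point equation of (12) is the matrix Dyson equation of [14], a regularized form of operator scaling [15]. The next lemma shows that it makes each isolated source almost orthogonal to its background, although the background itself need not be whitened.

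**Lemma 3** *Let $\|\hat L\|_{13}\le\Lambda_0$, with $\Lambda_0\ge1$. The iteration stops after a number of steps polynomial in $\Lambda_0/\lambda$, and*

$$(\lambda+\Lambda_0^2/\lambda)^{-1}I\preceq S^2\preceq I/\lambda,\qquad\|F\|_{13}\le1 .$$

*Suppose that $\|\hat L-L\|_{13}\le\lambda^2$, where $L$ isolates $(\kappa,a,w)$ with $|\kappa|\rho^2\ge h$ and $\rho^2\ge h$. Put $\tilde a=Sa/|Sa|$, $\tilde w=S^{-1}w/|S^{-1}w|$ and $\tilde\rho=\tilde a^T\tilde w$. Then, for some $\mu$ with $|\mu|\ge(1-4c_0)\rho^2$,*

$$\tilde\rho^2\ge1-44c_0,\qquad\|F(ww^T)-\mu\,\tilde a\tilde a^T\|\le c_0 .$$

**Proof:** Write (12) as $P_{i+1}=\Phi(P_i)$, and let $q=\Lambda_0^2/(\Lambda_0^2+\lambda^2)$. If $0\prec P'\preceq I/\lambda$, then $\Psi(P')\preceq(\Lambda_0^2/\lambda)I$. This gives the bounds on $S^2$, and also $\Psi(P')\preceq q\,\Phi(P')^{-1}$. Consequently

$$P'\preceq P\preceq(1+t)P'\quad\Longrightarrow\quad\Phi(P)\preceq\Phi(P')\preceq(1+qt)\Phi(P).$$

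Initially $P_1\preceq P_0\preceq(1+\Lambda_0^2/\lambda^2)P_1$. By induction, $P_i\preceq P_{i+1}\preceq(1+q^i\Lambda_0^2/\lambda^2)P_i$ for odd $i$, which bounds the number of steps. At the stopping index $\sum_jF(G_j)^2=S\Psi(S^2)S$ satisfies

$$(1-\lambda)I-\lambda S^2\preceq\sum_jF(G_j)^2\preceq I. \tag{13}$$

Let $F_*(G)=SL(G)S$. Then $\|F-F_*\|_{13}\le\lambda$. Put $\omega=|S^{-1}w|^2$. From (5),

$$F_*(G)\tilde w=\beta\,(a^TGa)\,\tilde a,\qquad F_*(ww^T)=\frac{\beta\rho^2}{\tilde\rho}\,\tilde a\tilde a^T,\qquad\text{where }\beta=\frac{\kappa\rho^2}{\tilde\rho\,\omega}. \tag{14}$$

Since $\sum_j(a^TG_ja)^2=1$, we have $\beta^2=\sum_j|F_*(G_j)\tilde w|^2\le(1+\lambda)^2\le4$. The formula for $\beta$ then gives $\tilde w^TS^2\tilde w=1/\omega\le2/h$. Inserting this in (13) yields $\sum_j|F(G_j)\tilde w|^2\ge1-3\lambda/h$, and hence $|\beta|\ge1-4\lambda/h$.

The matrices $F_*(G_j)$ are symmetric, so $\tilde w^TF_*(G_j)\tilde a=\beta\,a^TG_ja$. Therefore

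$$\sum_j\big|F_*(G_j)\tilde a-\beta(a^TG_ja)\tilde w\big|^2=\sum_j|F_*(G_j)\tilde a|^2-\beta^2\le(1+\lambda)^2-(1-4\lambda/h)^2\le\frac{11\lambda}h .$$

Choose a basis with $G_1=ww^T$. By (14), the first term of the sum on the left is $\beta^2\rho^4(\tilde\rho^{-2}-1)$. As $\beta^2\rho^4\ge h^2/4$, we get $\tilde\rho^{-2}-1\le44c_0$. The last claim follows from (14) with $\mu=\beta\rho^2/\tilde\rho$. □

We shall apply Lemma 3 twice. The first application brings the margin close to one, so that the second gives $|\mu|\ge1-48c_0$. The Gaussian rounding of [16, 17] then succeeds with a probability that does not depend on $\gamma$ or $\Lambda$.

**Lemma 4** *Let $\|F\|_{13}\le1$. Suppose that $\|F(G_1)-\mu\tilde a\tilde a^T\|\le c_0$, where $\|G_1\|_F=|\tilde a|=1$ and $|\mu|\ge1-48c_0$. Let $G$ be standard Gaussian in $\mathbb S$, and let $u$ be a unit eigenvector of $F(G)$ whose eigenvalue has largest modulus. Then $d(u,\tilde a)\le1/80$ with probability at least $cM^{-4}/\sqrt{\log8M}$.*

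**Proof:** Write $G=\xi G_1+G'$, with $\xi$ standard normal and independent of $G'\perp G_1$. The bound for matrix Gaussian series [19, Theorem 4.1] gives $P(\|F(G')\|\ge t)\le2Me^{-t^2/2}$, which equals $1/4$ at $t_0=\sqrt{2\log8M}$. Moreover,

$$E|F(G')\tilde a|^2\le1-|F(G_1)\tilde a|^2\le98c_0 .$$

So with probability at least $1/2$ we have both $\|F(G')\|\le t_0$ and $|F(G')\tilde a|\le20\sqrt{c_0}$. Independently, $\xi\ge2t_0\ge4$ with probability at least $cM^{-4}/t_0$.

On these events $F(G)/\xi=\mu\tilde a\tilde a^T+\Xi$, with $\|\Xi\|\le0.51$ and $|\Xi\tilde a|\le0.006$. The leading eigenvalue $\sigma$ of this matrix has $|\sigma|\ge0.99$. Projecting the eigenvalue equation onto $\tilde a^\perp$ gives $|\sigma|\,d(u,\tilde a)\le0.51\,d(u,\tilde a)+0.006$, so $d(u,\tilde a)\le1/80$. □

### 3.3. Removal of the Bias

Mixing vectors have long been sought as rank-one matrices in the range of the cumulant map [12], also by convex programming [13]. We use a local version of this idea that needs no uniqueness property of the background.

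Call a compact convex set $\mathcal K\subset\mathbb S$ *$\varepsilon$-adapted* to $(a,w)$ if, in spectral norm:

* **(A)** each $H\in\mathcal K$ is within $\varepsilon$ of some $H_*$ with $H_*w\in\mathrm{span}(a)$;
* **(B)** $\mathcal K$ contains $0$ and a matrix within $\varepsilon$ of $2aa^T$.

One *refinement step* starts from a unit vector $u$, with $Q=I-uu^T$. It solves, to accuracy $\varepsilon$, the convex problem

$$\min\ J(H)=\|QHQ\|+|QHu|^2\quad\text{subject to}\quad H\in\mathcal K,\quad u^THu=1, \tag{15}$$

and returns $v=Hu/|Hu|$.

**Lemma 5** *Under (A), every vector returned by a step satisfies*

$$|w^Tv|\ d(v,a)\le J(H)+\varepsilon. \tag{16}$$

*Assume also (B), $\varepsilon\le\rho^2/2500$, and an initial vector with $d(u,a)\le\rho/48$. Then all successive steps are feasible. After $1+\log_2(1/\varepsilon)$ or more steps, $d(v,a)\le49\varepsilon/\rho$ and $J(H)\le22\varepsilon$.*

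**Proof:** Put $y=Hu=u+QHu$. Then $|y|\ge1$ and $H-yy^T=QHQ-(QHu)(QHu)^T$. Hence

$$\|H_*-yy^T\|\le J(H)+\varepsilon. \tag{17}$$

Apply this matrix to $w$ and project onto $a^\perp$. The term $H_*w$ disappears, which proves (16).

Now let $e=d(u,a)\le\rho/48$. The matrix in (B) has $u^THu\ge2(1-e^2)-\varepsilon>1$. A multiple of it is therefore feasible and lies within $\varepsilon$ of $t\,aa^T$ for some $t\in[0,2]$. Its cost is at most $2e^2+\varepsilon+(2e+\varepsilon)^2\le10(e^2+\varepsilon)$. The computed solution thus has $J(H)\le11(e^2+\varepsilon)$.

It follows that $d(v,a)\le e+\sqrt{J(H)}\le\rho/4$, and hence $|w^Tv|\ge\rho/2$. By (16),

$$d(v,a)\le24(e^2+\varepsilon)/\rho\le e/2+24\varepsilon/\rho\le\rho/48 .$$

The argument can therefore be repeated. From $\log_2(1/\varepsilon)$ steps on, $e\le49\varepsilon/\rho$. Then $e^2\le\varepsilon$, so the next step has $J(H)\le22\varepsilon$. □

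### 3.4. Finite-Sample Convergence

Table 1 assembles the algorithm. Its inputs are the samples and the numbers $\gamma,K,\Lambda$. It uses $h$ from (6) and

$$\varepsilon=\frac2h\,\ell^{C_2}\sqrt{\frac Mn},\qquad\Delta_0=\frac{92\,\varepsilon}h,\qquad\delta=\Big(\frac h{2\Lambda}\Big)^{C_3}.$$

The *leverage* of $v_i$ in a list $(v_j)$ is $\max_f(f^Tv_i)^2/\sum_j(f^Tv_j)^2$. The leverages sum to the rank of the list.

**Table 1: BSE algorithm with an unresolved background.**

1. *Prewhitening.* From $m$ samples compute the sample covariance $\hat R$. Put $W=\hat R^{-1/2}$ and $z=Wx$.
2. *Estimation.* From two further batches compute independent copies $\hat T_1$ and $\hat T$ of (7). Obtain $\Pi$ from $\hat T_1$ as in Lemma 2. Put $\hat L=\hat T\Pi$ and $\mathcal K=(2/h)\,\hat T(\mathcal G)$, with $\mathcal G$ built from the batch of $\hat T$.
3. *Prewhitening with cumulants.* Run (12) on $(\hat L,h)$ to get $S_1$. Run it on $(\hat L^{S_1},h_2)$, where $h_2=\min\{\frac12,\ h\,\sigma_{\min}(S_1)^4\}$, to get $S_2$ and $F$. Put $S=S_2S_1$.
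4. *Extraction.* Repeat $C_4M^5$ times, abandoning a trial if (15) is infeasible:
   * draw $u$ from $F$ as in Lemma 4;
   * make $2+\lceil\log_2n\rceil$ refinement steps with the set $\sigma_{\min}(S)^{-2}S\mathcal KS^T$;
   * multiply by $S^{-1}$, normalize, and make the same number of steps with $\mathcal K$;
   * accept the result if the last step has $J\le22\varepsilon$.
5. *Removal of replicas.* Keep a maximal subset of the accepted vectors whose mutual distances $d$ exceed $2\Delta_0$.
6. *Pruning.* Insert these vectors one by one in a list. Whenever it has $2M+1$ members, delete one of least leverage.
7. *Output.* For each remaining $v$, return the mixing vector $\hat a=W^{-1}v$ and the filter $\hat b=Wv=\hat R^{-1}\hat a$.

**Theorem 1** *There is an absolute constant $C$ with the following property. Assume (3), $n\ge5$ and*

$$n\ge M^2\Big(\frac{2K\Lambda\log n}\gamma\Big)^C,\qquad\text{and put}\qquad\Delta=\Big(\frac{2K\log n}\gamma\Big)^{C'}\sqrt{\frac Mn},$$

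*where $C'\le C/2$ is another absolute constant. With probability at least $0.99$, the algorithm of Table 1 runs in time polynomial in $n$, with an absolute exponent, and returns at most $2M$ pairs $(\hat a,\hat b)$ such that the following hold for every $\gamma$-extractable source $(a,s)$.*

1. *One returned pair satisfies $d(R^{-1/2}\hat a,R^{-1/2}a)\le\Delta$.*
2. *For this pair, the squared correlation of $\hat b^Tx$ with $s$ is at least $1-\Delta^2$ times its maximum over all linear filters.*
3. *The source is not replicated: for any $b$ as in (2), every other returned vector satisfies $|b^T\hat a|\le\Delta\,|R^{-1/2}\hat a|$.*

*If, moreover, $x=As+g$ with independent sources that are all $\gamma$-extractable, with $r$ the sum of the others, then exactly one pair per source is returned and nothing else.*

**Proof:** *Estimation.* Applying (11) to $R^{-1/2}xx^TR^{-1/2}$ gives $E\|R^{-1/2}\hat RR^{-1/2}-I\|\lesssim\sqrt{M/n}$. Combine this with Lemma 1 and Markov's inequality, conditioning on the earlier batches and using the rank bound of Lemma 2 in (9). For large enough $C_2$ and $C$, the following all hold with probability at least $0.995$:

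$$\|R_z-I\|\le\varepsilon,\quad\|\hat T_1-T\|_{22}\le\delta,\quad\|\hat L-T\Pi\|_{13}\le\delta,\quad\sup_{G\in\mathcal G}\|\hat T(G)-T(G)\|\le\frac{h\varepsilon}2,$$

and $ww^T\in\mathcal G$ for one chosen triple in each of the at most $M$ extractable directions. We work on this event.

By (5), $\mathcal K$ satisfies (A) for every isolated triple. For the chosen triples it also satisfies (B), as is seen by taking $G=h\,ww^T/(\kappa\rho^2)$.

*Prewhitening.* Let $\lambda_1,\lambda_2$ be the two values of $\lambda$ in step 3. Since $\|\hat L\|_{13}\le5\Lambda$, Lemma 3 places $\lambda_1$, $\lambda_2$ and the singular values of $S_1,S_2$ between fixed powers of $h/2\Lambda$. These powers do not depend on $C_3$. We can therefore choose $C_3$ so that $10\delta/h\le\lambda_1^2\lambda_2^2$. The constant $C$ of the theorem is chosen last.

Fix a chosen triple. Lemma 2 gives a map $L$ that isolates it, with $\|\hat L-L\|_{13}\le10\delta/h\le\lambda_1^2$. By Lemma 3, the triple isolated by $L^{S_1}$ has squared margin at least $1-44c_0$. Its value of $|\kappa|\rho^2$ is at least $h_2$, and $\|\hat L^{S_1}-L^{S_1}\|_{13}\le\lambda_2^2$.

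A second application of Lemma 3 shows that $F$ satisfies the hypothesis of Lemma 4 with $\tilde a\propto Sa$. It also shows that the margin of $\tilde a$ with $\tilde w\propto S^{-T}w$ exceeds $0.99$.

*Extraction.* By Lemma 4 and a union bound, for large $C_4$ every extractable direction has a trial with $d(u,\tilde a)\le1/80$, except with probability $0.005$.

Let $\chi$ be the condition number of $S$. The set $\sigma_{\min}(S)^{-2}S\mathcal KS^T$ is $\chi^2\varepsilon$-adapted to $(\tilde a,\tilde w)$. The sample size ensures

$$\chi^3\varepsilon\le h/5000,\qquad\sqrt M\,\Delta_0\le c\,h^3, \tag{18}$$

with $c$ as small as we wish. By Lemma 5, the first refinement ends within $50\chi^2\varepsilon$ of $\tilde a$. After multiplication by $S^{-1}$, the distance to $a$ is at most $50\chi^3\varepsilon\le\rho/48$. By Lemma 5 again, the trial is accepted and its result is within $\Delta_0$ of $a$.

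*Replicas and pruning.* By (16), every accepted $v$ satisfies $|w^Tv|\,d(v,a)\le23\varepsilon$ for every triple arising from (2). So $v$ is of one of two kinds:

* $d(v,a)\le\rho/4$, in which case $|w^Tv|\ge\rho/2$ and $d(v,a)\le\Delta_0$;
* $d(v,a)>\rho/4$, in which case $|w^Tv|\le\Delta_0$.

Since $3\Delta_0<\rho/4$, step 5 keeps exactly one vector of the first kind. By (18), its leverage in a list of $2M+1$ members is at least

$$\frac{\rho^2/4}{\rho^2/4+2M\Delta_0^2}>\frac12 .$$

The least leverage is at most $M/(2M+1)<\frac12$, so this vector is never deleted. Claims 1 and 3 follow because $WR^{1/2}$ has singular values in $[2^{-1/2},2^{1/2}]$.

*Output filter.* The ratio in claim 2 is the squared cosine of the angle between $R_z^{1/2}v$ and $R_z^{-1/2}a$. This angle is $O(\Delta_0+\varepsilon)$, which proves the claim.

*Complete mixtures.* Write $z=\sum_ia_is_i+g'$ with $|a_i|=1$, and let $\sigma_i^2$ be the variance of $s_i$. By Jensen's inequality, $Es_i^6\le E(a_i^Tz)^6\le CK^6$. Hence $\gamma/4\le|\kappa_i|\le3Es_i^4\le CK^3\sigma_i$. Since $\sum_i\sigma_i^2a_ia_i^T\preceq2I$, we get $\|\sum_ia_ia_i^T\|\le Ch^{-2}$.

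For an accepted $v$, the matrix $H_*$ in (17) can be taken in the range of $T$, so $H_*=\sum_it_ia_ia_i^T$, and $\|H_*\|\ge1-23\varepsilon$. Suppose that $v$ is of the second kind for every source. As $|y|^2\le2$, (17) gives $|t_i|\rho_i^2=|w_i^TH_*w_i|\le2\Delta_0^2+23\varepsilon$ for all $i$. Then $\|H_*\|\le Ch^{-3}\Delta_0<\frac12$ by (18), a contradiction.

*Running time.* The iteration counts in (12) and the number of trials are polynomial in $n$. Each operation is standard linear algebra or a semidefinite program of polynomial size, solved to inverse polynomial accuracy. □

The error $\Delta$ does not involve $\Lambda$, so dependence among the remaining sources affects only the required sample size. For fixed $K$ and $\gamma$, the order of $\Delta$ is optimal up to logarithms, since $\sqrt{M/n}$ is already the minimax error for noiseless orthogonal mixtures of sub-Gaussian sources [9, Theorem 2.1]. There is also evidence that the sample size $M^2$ is needed for polynomial time. In the noiseless class of [9], defined by moment bounds, estimators that are polynomials of logarithmic degree fail when $n\le cM^2/\log^{10}M$ [9, Theorem 2.4].

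## 4. EXTRACTION WITHOUT A MARGIN

Condition (2) measures the kurtosis after the interference has been cancelled. One might hope that a large kurtosis at the output of the Wiener filter would be enough. The next result shows that it is not, even with known white noise, known source laws and arbitrarily weak interference. The proof adapts the moment matching used for finite mixtures [21, 22]. A link between such mixtures and lower bounds for source separation appears in [23].

**Theorem 2** *Let $M=N\ge2$ and $0<\eta\le1$. There is $c_{N,\eta}>0$ such that, for every $n$, there are two models $x^\pm=A^\pm s+g$ with the following properties.*

1. *The matrices $A^\pm$ are invertible, $g$ is standard Gaussian, and the sources are independent with the same laws in both models.*
2. *The source $s_1$ is Laplacian with unit variance, and the other sources have total received power at most $\eta$.*
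3. *The Wiener output for $s_1$ has normalized kurtosis at least $3/16$, and $K,\Lambda$ are bounded by absolute constants.*
4. *The first columns satisfy $d(a_1^+,a_1^-)\ge c_{N,\eta}\,n^{-1/(4N-2)}$, while the laws of $n$ observations are within $1/2$ in total variation.*

*Hence, in one of the two models, any estimate of the first column errs by at least half that distance with probability at least $1/4$.*

**Proof:** Put $k=2N-1$. For $\theta_1\in(0,1)$, solve the nonsingular Vandermonde system

$$\sum_{j=2}^Nt_j\,j^{\,i}=-\theta_1^{\,i},\qquad i=1,3,\dots,k-2 .$$

No $t_j$ vanishes, since otherwise a Vandermonde system with $N-1$ distinct positive nodes would be singular. Fix $\theta_1$ small enough that $\sum_j|t_j|\le\eta/2$. Put $\alpha_1=1$, and put $\alpha_j=|t_j|$ and $\theta_j=j\,\mathrm{sign}(t_j)$ for $j\ge2$. Then $\sum_{j\ge1}\alpha_j\theta_j^i=0$ for all odd $i<k$.

Let $\psi(t)=-\log(1+t^2/2)$. Let $s_j$ have characteristic function $e^{\alpha_j\psi}$, so that it is a difference of two gamma variables and has variance $\alpha_j$. Put $y_1=\sum_js_j$ and $y_2=\sum_j\theta_js_j$.

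The logarithm of the characteristic function of $(y_1,y_2)$ is $\sum_j\alpha_j\psi(u_1+\theta_ju_2)$. Its odd derivatives in $u_2$ of order below $k$ vanish at $u_2=0$. Hence $E[y_2^ie^{\sqrt{-1}\,u_1y_1}]=0$ for all $u_1$ and all odd $i<k$. Conditionally on $y_1$, the variables $y_2$ and $-y_2$ therefore have the same moments of order below $k$.

We need one bound on the Hellinger distance. Let $\xi,\xi'$ have the same moments of order below $k$, and put $q=E\xi^{2k}+E\xi'^{2k}$. Let $p,p'$ be their densities after adding standard Gaussian noise, whose density we call $\phi$. Then

$$\int(\sqrt p-\sqrt{p'})^2\le C_k\,q. \tag{19}$$

To see this, we may assume $q\le\frac12$. Let $p_0(u)=\phi(u)\,E[e^{\xi u-\xi^2/2};\,|\xi|\le1]$, and define $p_0'$ in the same way. The discarded parts have total mass at most $q$, so the left side of (19) is at most $q+\int(p_0-p_0')^2/p_0$. We have $p_0\ge c\,\phi(u)e^{-|u|}$. The truncated moments of order below $k$ differ by at most $q$, and $E|\xi|^k,E|\xi'|^k\le\sqrt q$. Taylor expansion in $\xi$ therefore gives

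$$|p_0-p_0'|\le C_k\,\phi(u)(1+|u|)^ke^{|u|}\sqrt q ,$$

and (19) follows by integration.

Now take the columns $a_j^\pm=(1,\pm\tau\theta_j,0,\dots,0)^T$ with $\tau\le1/(2N)$. Apply (19) conditionally on $y_1$ to $\pm\tau y_2$, and average. The squared Hellinger distance between $x^+$ and $x^-$ is then at most $C_{N,\eta}\tau^{2k}$. If $\tau$ is a small enough multiple of $n^{-1/(2k)}$, the laws of $n$ observations are within $1/4$ in total variation. Also $d(a_1^+,a_1^-)\ge\tau\theta_1$.

Because of the Gaussian noise, the laws are continuous in total variation as functions of $A^\pm$. A small perturbation of columns $2,\dots,N$ thus makes both matrices invertible, while keeping $|a_j^\pm|^2\le2$ and the total variation below $1/2$.

Finally, $I\preceq R\preceq4I$, so $a_1^TR^{-1}a_1\ge1/4$. All source cumulants $3\alpha_j$ are positive, so the Wiener output has normalized kurtosis at least $3/16$. Since $\sum_j\alpha_j\le2$, the norms of the cumulant map are bounded by absolute constants. So are the moment generating functions of unit projections near the origin, which gives (3). □

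## 5. CONCLUSIONS

In Gaussian noise of unknown covariance, a source can be extracted even when the rest of the mixture cannot be separated. Under exponential tails, it is enough that some filter cancels the other non-Gaussian signals and leaves a kurtosis bounded away from zero. The mixing vector and the optimal filter are then obtained in polynomial time at the noiseless rate, up to logarithms. About $M^2$ samples suffice when the sources are independent, and polynomially many when the remaining ones are dependent. Without such a margin, the worst-case exponent of the rate deteriorates with the number of interferers.

The results concern real signals and i.i.d. samples. When some sources are not extractable, the list may contain additional vectors, which are constrained only by claim 3 of Theorem 1. The running time is a large polynomial, and we have not tested the method numerically. Whether the same guarantee can be reached at the cost of a fixed-point iteration such as that of [1] remains open.

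## 6. REFERENCES

[1] Cruces, S., Cichocki, A. & Castedo, L. (2000) Blind source extraction in Gaussian noise, *Proceedings of ICA 2000*.

[2] Delfosse, N. & Loubaton, P. (1995) Adaptive blind separation of independent sources: a deflation approach, *Signal Processing* **45**:59–83.

[3] Hyvärinen, A. & Oja, E. (1997) A fast fixed-point algorithm for independent component analysis, *Neural Computation* **9**:1483–1492.

[4] Arora, S., Ge, R., Moitra, A. & Sachdeva, S. (2012) Provable ICA with unknown Gaussian noise, and implications for Gaussian mixtures and autoencoders, arXiv:1206.5349.

[5] Belkin, M., Rademacher, L. & Voss, J. (2012) Blind signal separation in the presence of Gaussian noise, arXiv:1211.1716.

[6] Goyal, N., Vempala, S. & Xiao, Y. (2013) Fourier PCA and robust tensor decomposition, arXiv:1306.5825.

[7] Voss, J., Belkin, M. & Rademacher, L. (2015) A pseudo-Euclidean iteration for optimal recovery in noisy ICA, arXiv:1502.04148.

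[8] Kumar, S., Sarkar, P., Bickel, P. & Bean, D. (2024) Nonparametric evaluation of noisy ICA solutions, arXiv:2401.08468.

[9] Auddy, A. & Yuan, M. (2023) Large dimensional independent component analysis: statistical optimality and computational tractability, arXiv:2303.18156.

[10] Kautský, V., Koldovský, Z., Tichavský, P. & Zarzoso, V. (2019) Cramér-Rao bounds for complex-valued independent component extraction: determined and piecewise determined mixing models, arXiv:1907.08790.

[11] Koldovský, Z. & Tichavský, P. (2007) Blind instantaneous noisy mixture separation with best interference-plus-noise rejection, *Independent Component Analysis and Signal Separation*, 730–737.

[12] Cardoso, J.-F. (1991) Super-symmetric decomposition of the fourth-order cumulant tensor. Blind identification of more sources than sensors, *Proceedings of ICASSP*.

[13] Podosinnikova, A., Perry, A., Wein, A., Bach, F., d'Aspremont, A. & Sontag, D. (2019) Overcomplete independent component analysis via SDP, arXiv:1901.08334.

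[14] Helton, J.W., Rashidi Far, R. & Speicher, R. (2007) Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints, *International Mathematics Research Notices*.

[15] Gurvits, L. (2004) Classical complexity and quantum entanglement, *Journal of Computer and System Sciences* **69**:448–484.

[16] Ma, T., Shi, J. & Steurer, D. (2016) Polynomial-time tensor decompositions with sum-of-squares, *Proceedings of FOCS*.

[17] Schramm, T. & Steurer, D. (2017) Fast and robust tensor decomposition with applications to dictionary learning, arXiv:1706.08672.

[18] Tropp, J.A. (2016) The expected norm of a sum of independent random matrices: an elementary approach, *High Dimensional Probability VII*, 173–202.

[19] Tropp, J.A. (2012) User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics* **12**:389–434.

[20] Ledoux, M. & Talagrand, M. (1991) *Probability in Banach Spaces*, Springer.

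[21] Heinrich, P. & Kahn, J. (2018) Strong identifiability and optimal minimax rates for finite mixture estimation, *Annals of Statistics* **46**:2844–2870.

[22] Wu, Y. & Yang, P. (2020) Optimal estimation of Gaussian mixtures via denoised method of moments, *Annals of Statistics* **48**:1981–2007.

[23] Anderson, J., Belkin, M., Goyal, N., Rademacher, L. & Voss, J. (2013) The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures, arXiv:1311.2891.
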